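\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\name}[1]{(\textit{\textbf{#1}})}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\PR}{\mathbb{P}}

\title{Tracking True Saddle Points with Decision-Dependent Data:\\ The Price of Unknown Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to track the saddle points of a time-varying problem with decision-dependent data, as opposed to its equilibrium points. The algorithm sees one realized payoff per round and knows neither the distributional map nor how much it drifts. We assume sub-Weibull payoffs, an expected payoff with bi-Lipschitz gradient, and solutions well inside the feasible set. Convexity-concavity is not needed. In dimension $d$, over $T\ge d^2$ rounds and with total gradient drift $V$, the minimax cumulative squared error is $d\sqrt T+d^{4/5}V^{2/5}T^{3/5}$. One algorithm attains this rate without knowing $V$ if the drift is exogenous or has bounded speed. This becomes impossible when the drift itself can react to past decisions. For drift that reacts to past decisions and data we determine the whole trade-off: an error of $R$ on static problems forces an additional error $dTV^{1/2}R^{-3/4}+dV\sqrt{T/R}$ under drift, and our algorithm attains this for all $V$ at once. All rates are capped at $T$ and hold up to logarithmic factors and regularity constants. The lower bounds hold in a two-provider market with linear mean demand.
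\end{abstract}

\section{Introduction}
In pricing, strategic classification and energy management, the data respond to the decisions that are deployed, and this response changes over time. Wood and Dall'Anese~\cite{WD} model competition in such an environment by
\begin{equation}\label{eq:problem}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\Big\{F_t(x,y):=\underset{w\sim D_t(x,y)}{\EX}[f_t(x,y,w)]\Big\},\qquad t=1,\dots,T,
\end{equation}
where $\mathcal X\subset\real^n$ and $\mathcal Y\subset\real^m$ are convex and compact and the distributional map $D_t$ is unknown. We write $z=(x,y)$, $\Z=\mathcal X\times\mathcal Y$ and $d=n+m$, with $n,m\ge1$.

Their main example is a market in which two providers post prices $x,y$ and face demands $w=(a,b)$. A simple version is
\begin{equation}\label{eq:market}
f(x,y,w)=\tfrac12\norm x^2-\tfrac12\norm y^2-\ip ax+\ip by,\qquad \EX_{D_t(z)}w=w_t^0+M_tz ,
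\end{equation}
with a drifting base demand $w_t^0$ and a drifting elasticity matrix $M_t$.

The solutions of \eqref{eq:problem} are its saddle points $z_t^*$, which take the response of the data into account. Because these appear to require a model of $D_t$, the algorithms of \cite{WD} track \emph{equilibrium points} instead, that is, fixed points of retraining. The two differ even if nothing drifts. In \eqref{eq:market} the equilibrium condition involves only the demand at the posted price, whereas the saddle point condition also involves $M_t$. If the demand curve pivots around the posted price, the saddle point moves and the observed demand does not.

To follow $z_t^*$ one must therefore experiment with prices, and the right amount of experimentation depends on a drift that can be seen only by experimenting. We determine what this circularity costs. The answer depends on whether the drift is itself decision-dependent. Take a fixed dimension and ignore logarithms. The best cumulative squared error is $T^{1/2}$ without drift and $T^{3/5}$ with one unit of drift. If the drift is exogenous, a single algorithm achieves both. If it can react to past prices, every algorithm that achieves $T^{1/2}$ without drift suffers $T^{5/8}$ with one unit of drift, and $T^{5/8}$ is achievable.

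\subsection{Related Work}
\textbf{Decision-Dependent Distributions.} The distinction between stable and optimal decisions was drawn in \cite{PZMH}. For static problems, optimal decisions, saddle points and Nash equilibria have been computed by fitting a model or by derivative-free methods \cite{MPZ,Narang,WD0}. Distributions that depend on the history of decisions are studied in \cite{BHK}. For minimization under an additional exogenous shift, \cite{LZ} bounds the regret against the moving optimum.

\textbf{Tracking from Payoffs.} Bandit methods for time-varying saddle point problems and strongly monotone games appear in \cite{Roy,DMSV}. The payoff-based tracking bound of \cite{DMSV} has order $V^{1/5}T^{4/5}$, with parameters tuned to the drift. That work allows active constraints and lets $V$ measure only the movement of the solution, so its assumptions and ours are not comparable. Variation budgets in stochastic optimization and pricing go back to \cite{BGZ,KZ}. Our lower bound for known $V$ is a routine combination of the arguments of \cite{Shamir} and \cite{BGZ}.

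\textbf{Adapting to Unknown Drift.} Under exogenous drift, randomly scheduled tests give optimal adaptive regret in bandit problems \cite{AGO,WL}, including strongly convex minimization with a budget on the variation of function values \cite{Wang}. Our threshold tests use this idea. The closest negative result is that of Marinov and Zimmert~\cite{MZ}: in multi-armed bandits one cannot adapt to the number of switches against an adaptive adversary. Here small perturbations can reveal an error long before they suffice to correct it, and the trade-off is different. The idea of estimating a squared error faster than one can remove it was used for model selection in \cite{FKL}. Our hard instances borrow the sparse alternatives of Lepski and Spokoiny~\cite{LS} and the feedback step of Schalkwijk and Kailath~\cite{SK}.

\subsection{Contributions}
Under the assumptions of Section~\ref{sec:framework}, the results are expressed through
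\begin{equation}\label{eq:rates}
\rho(V):=d\sqrt T+d^{4/5}V^{2/5}T^{3/5},\qquad
\pi(R,V):=\frac{dT\,V^{1/2}}{R^{3/4}}+dV\sqrt{\frac TR}.
\end{equation}

\noindent\emph{(c1) Tracking Saddle Points.} We give a model-free algorithm whose error is $\rho(V)$, up to logarithms, for every exogenous or speed-limited drift. It does not know $V$, and it does not need the decision dependence to be weak (Theorem~\ref{thm:upper}).

\noindent\emph{(c2) Impossibility under Reactive Drift.} No algorithm attains $\rho(V)$ for all $V$ once the elasticities may depend on past prices, even in the market \eqref{eq:market} with the demand observed (Theorem~\ref{thm:lower}).

\noindent\emph{(c3) The Optimal Trade-Off.} Under general reactive drift, the optimal error profiles are, up to logarithms, the functions $V\mapsto\min\{T,R+\rho(V)+\pi(R,V)\}$ with $d\sqrt T\le R\le T$. Our algorithm attains each of them (Corollary~\ref{cor:frontier}).

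We do not treat solutions on the boundary of $\Z$, and we do not optimize the logarithms or the dependence on the condition number.

\section{Saddle Points}
\begin{definition}\name{Saddle Points}
A pair $(x_t^*,y_t^*)\in\Z$ is a saddle point at time $t$ if $F_t(x_t^*,y)\le F_t(x_t^*,y_t^*)\le F_t(x,y_t^*)$ for all $(x,y)\in\Z$. \hfill$\Box$
\end{definition}

In round $t$ the environment first fixes $(f_t,D_t)$. It may use private randomness and the history $(z_s,w_s)_{s<t}$. The algorithm then deploys $z_t\in\Z$ and observes only $Y_t=f_t(z_t,w_t)$, where $w_t\sim D_t(z_t)$. Its \emph{tracking error}, which charges every experiment, is
\[
\Err:=\EX\sum_{t=1}^T\norm{z_t-z_t^*}^2 .
\]

\subsection{Theoretical Framework}\label{sec:framework}
Throughout, $T\ge d^2$, and the following hold for every $t$ and every history.

\begin{assumption}\name{Nondegeneracy}\label{as:1}
$F_t$ is differentiable on $\real^d$, and for constants $0<\mu\le L$ and all $z,z'$,
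$\mu\norm{z-z'}\le\norm{\nabla F_t(z)-\nabla F_t(z')}\le L\norm{z-z'}$. We put $\kappa=L/\mu$. \hfill$\Box$
\end{assumption}

\begin{assumption}\name{Interior Solutions}\label{as:2}
$\nabla F_t$ vanishes at a point $z_t^*$ with $\norm{z_t^*}\le1$, and $\Z$ contains the ball of radius $8\kappa$ around the origin. \hfill$\Box$
\end{assumption}

\begin{assumption}\name{Sub-Weibull Payoffs}\label{as:3}
There are $\nu,\theta>0$ such that $(\EX_{w\sim D_t(z)}|f_t(z,w)|^p)^{1/p}\le\nu p^\theta$ for all $p\ge1$ and $z\in\Z$. \hfill$\Box$
\end{assumption}

\begin{assumption}\name{Drift Budget}\label{as:4}
The numbers $\Delta_t:=\sup_{z\in\Z}\norm{\nabla F_{t+1}(z)-\nabla F_t(z)}$ satisfy $\sum_t\Delta_t\le V$, where $F_{T+1}:=F_T$. \hfill$\Box$
\end{assumption}

Assumption~\ref{as:1} holds if $F_t$ is $L$-smooth and $\mu$-strongly-convex-strongly-concave, and then $z_t^*$ is the unique saddle point. In general $z_t^*$ is the unique stationary point, so it is the saddle point whenever an interior one exists. In \eqref{eq:market}, Assumption~\ref{as:1} only bounds the singular values of the Hessian of $F_t$. There $\Delta_t$ is at most a multiple, depending on $\Z$, of $\norm{w^0_{t+1}-w^0_t}+\norm{M_{t+1}-M_t}$.

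\begin{definition}\name{Types of Drift}
The drift is \emph{exogenous} if $F_1,\dots,F_T$ are fixed in advance. It is \emph{speed-limited} if $\Delta_t\le V/T$ for all $t$, whether or not it depends on the history. We call the general case \emph{reactive}. \hfill$\Box$
\end{definition}

Speed-limited drift is the analogue of the bounded drift assumed in \cite{WD}. The letters $C,c$ denote positive constants that depend only on $(\mu,L,\nu,\theta)$, and $X\lesssim X'$ means $X\le C(\log T)^CX'$. We use the following known facts.

\begin{lemma}\name{Standard Inequalities}\label{lem:standard}
Let $\delta\in(0,1)$.
\begin{enumerate}
\item A Euclidean martingale that starts at $0$ and has $j$ increments of norm at most $b$ stays within $b\sqrt{2j\log(2/\delta)}$ of $0$ with probability at least $1-\delta$.
\item Let $I_i$ be adapted indicators with conditional means $p_i$. With probability at least $1-2\delta$, all partial sums satisfy $\sum I_i\le2\sum p_i+\log(1/\delta)$ and $\sum p_i\le2\sum I_i+2\log(1/\delta)$.
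\item Let $u$ be uniform on the unit sphere of $\real^d$. If $\psi$ is odd and $1$-Lipschitz, then $\PR(|\psi(u)|>s)\le Ce^{-cds^2}$. Also $\PR(|\ip hu|\ge\norm h/(2\sqrt d))\ge3/16$ for every $h$. \hfill$\Box$
\end{enumerate}
\end{lemma}
Part 1 is from \cite{Pinelis}. Part 2 is Ville's inequality for $\exp\sum(I_i-(e-1)p_i)$ and $\exp\sum((1-e^{-1})p_i-I_i)$. Part 3 consists of L\'evy's inequality \cite{Ledoux} and the Paley--Zygmund inequality with $\EX u_1^2=1/d$ and $\EX u_1^4\le3/d^2$.

\section{Online Algorithms}
\subsection{A Conceptual Descent-Ascent Algorithm}
Suppose first that $F$ is fixed and $\nabla F$ is available. With $\eta=1/(8L)$, take a descent step in all variables and then an ascent step in all variables:
\[
\mathcal G(z)=p+\eta\nabla F(p),\qquad p=z-\eta\nabla F(z).
\]
Step sizes of alternating sign were proposed for min-max problems by Shugart and Altschuler~\cite{SA}. We measure progress by a regularized gap function in the spirit of \cite{Fukushima},
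\[
\Phi_F(z)=\max_q\big\{F(z)-F(q)-\norm{q-z}^2/(2\eta)\big\}.
\]

\begin{lemma}\name{Contraction}\label{lem:static}
Let $F,F'$ satisfy Assumptions~\ref{as:1} and \ref{as:2}. Then $\sqrt{\Phi_F}$ is $\sqrt{2L}$-Lipschitz, and
\begin{equation}\label{eq:merit}
\frac{\norm{\nabla F(z)}^2}{18L}\le\Phi_F(z)\le\frac{\norm{\nabla F(z)}^2}{14L},\qquad
\Phi_F(\mathcal G(z))\le\Big(1-\frac1{96\kappa^2}\Big)\Phi_F(z).
\end{equation}
If $\norm z>4\kappa$, then $\Phi_F(0)\le\Phi_F(z)$. If $\norm z\le4\kappa$ and $\norm{\nabla F'-\nabla F}\le v$ on $\Z$, then $\sqrt{\Phi_{F'}(z)}\le\sqrt{\Phi_F(z)}+v/\sqrt L$. \hfill$\Box$
\end{lemma}

\begin{proof}
The first two inequalities follow from $|F(q)-F(z)-\ip{\nabla F(z)}{q-z}|\le\frac L2\norm{q-z}^2$. The maximand is strongly concave. Its maximizer $q(z)$ solves $q=z-\eta\nabla F(q)$ and is $\frac87$-Lipschitz in $z$. Hence $\nabla\Phi_F(z)=\nabla F(z)-\nabla F(q(z))$ is $3L$-Lipschitz. As $\Phi_F\ge0$, this gives $\norm{\nabla\Phi_F}^2\le6L\Phi_F$ and the Lipschitz bound for $\sqrt{\Phi_F}$.

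The equation for $q$ gives $\norm{\nabla F(z)}/(9L)\le\norm{z-q}\le\norm{\nabla F(z)}/(7L)$. By Assumption~\ref{as:1},
\[
\norm{\nabla\Phi_F(z)}^2\ge\mu^2\norm{z-q}^2\ge\frac{\mu^2}{6L}\Phi_F(z).
\]
Write $\mathcal G(z)=z-\eta g$ with $g=\nabla F(z)-\nabla F(p)$. Since $p-q=-\eta\nabla\Phi_F(z)$, we have $\norm{g-\nabla\Phi_F(z)}\le\frac18\norm{\nabla\Phi_F(z)}$. Therefore
\[
\Phi_F(\mathcal G(z))\le\Phi_F(z)-\eta\Big(\frac78-\frac3{16}\cdot\frac{81}{64}\Big)\norm{\nabla\Phi_F(z)}^2\le\Phi_F(z)-\frac\eta2\norm{\nabla\Phi_F(z)}^2,
\]
which proves \eqref{eq:merit}. If $\norm z>4\kappa$, then $\norm{\nabla F(z)}\ge3L$ and $\norm{\nabla F(0)}\le L$, so $\Phi_F(0)\le\Phi_F(z)$. Finally, if $\norm z\le4\kappa$, the maximizer $q'$ for $F'$ lies in $\Z$. Thus $\Phi_{F'}(z)\le\Phi_F(z)+v\norm{z-q'}\le\Phi_F(z)+v\sqrt{\Phi_{F'}(z)/L}$, which gives the last claim.
\end{proof}

\subsection{A Stochastic Descent-Ascent Algorithm}
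The algorithm takes $T$, $d$, $(\mu,L,\nu,\theta)$ and a number $R\in[d\sqrt T,T]$, the error that we accept on a static problem. It runs in phases with budgets $R'=R,2R,4R,\dots$. Once $R'>T$, it deploys $0$ until the end.

A phase has a base radius $r_0=\sqrt{R'/T}$ and a center, which starts at $0$ and is denoted $c_t$ in round $t$. The rounds are dealt cyclically to the $J=O(\log T)$ routines below. The tracker moves the center. The tests decide whether the budget is too small. We set $\Gamma=C_0(\log T)^{\theta+1/2}$ with $C_0$ large. The constant $A\ge2$ and the number $Q\lesssim1$ are fixed in the proofs.

\medskip\noindent\textbf{Tracker.} In each of its rounds it draws $u$ uniformly from the unit sphere, deploys $c_t+r_0u$ and records $g_t=dY_tu/r_0$. Suppose that, for some $j$, its last $j$ records were all made since its previous move and their mean $\bar g$ satisfies
\[
\norm{\bar g}\ge A\,\tau(j),\qquad \tau(j):=\frac{\Gamma d}{r_0\sqrt j}+Lr_0 .
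\]
Then it \emph{moves}, using the least such $j$. An odd-numbered move subtracts $\eta\bar g$ from the center and projects onto the ball of radius $6\kappa$. An even-numbered move adds $\eta\bar g$, and resets the center to $0$ if its norm then exceeds $4\kappa$. Let $K$ be the number of moves so far in the phase.

\medskip
A \emph{probe} of length $\ell$, radius $r$ and direction $u$ uses $\ell$ consecutive rounds of a routine. It deploys $c_t+r\epsilon_tu$ with fresh random signs $\epsilon_t$ and returns $p=(\ell r)^{-1}\sum\epsilon_tY_t$. Each test divides its rounds into consecutive blocks and draws a fresh uniform direction at the start of each block.

\medskip\noindent\textbf{Threshold tests.} There is one for each $r\in\{r_0,2r_0,4r_0,\dots\}$ with $r\le1$. Its blocks have $\ell_r=\lceil d/r^4\rceil$ rounds. Each block is \emph{active} with probability $q_r=r_0^2/r^2$. An inactive block deploys $c_t$. An active block performs one probe of radius $r$ and \emph{fires} if $|p|\ge5\Gamma r/\sqrt d$. Let $N_r$ count the blocks that have fired.

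\medskip\noindent\textbf{Product tests.} There is one for each $\ell\in\{1,2,4,\dots\}$ with $\ell\le d/r_0^4$. Every block performs two probes $p,p'$ of length $\ell$ and radius $r_0$ in the same direction. Let $s_\ell=\Gamma/(r_0\sqrt\ell)$, let $\chi$ be clipping to $[-3s_\ell,3s_\ell]$, and put
\[
S_\ell=d\ell\sum_{\text{finished blocks}}\chi(p)\chi(p'),\qquad \sigma_\ell=\frac d{r_0^2}\sqrt{\frac T\ell}.
\]

\noindent\textbf{Stopping rule.} The phase ends after the first round in which one of the following fails, for some $r$ or $\ell$:
\begin{equation}\label{eq:stop}
Kd/r_0^2\le2QR',\qquad N_rd/r_0^2\le2QR',\qquad S_\ell\le2Q(R'+\sigma_\ell).
\end{equation}
Every deployed point has norm at most $7\kappa$. Thus all decisions are feasible and $\Err\le CT$.

\begin{theorem}\name{Saddle Point Tracking}\label{thm:upper}
Let Assumptions~\ref{as:1}--\ref{as:4} hold, let $T\ge d^2$, and let $d\sqrt T\le R\le T$. The algorithm, which does not use $V$, satisfies the following.
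\begin{enumerate}
\item \textbf{Exogenous or speed-limited drift.} $\Err\lesssim R+\rho(V)$.
\item \textbf{Reactive drift.} $\Err\lesssim R+\rho(V)+\pi(R,V)$. \hfill$\Box$
\end{enumerate}
\end{theorem}

With $R=d\sqrt T$, part 1 gives $\rho(V)$. In particular, an unknown drift of at most $\Delta$ per round leads to a mean squared error $\lesssim d/\sqrt T+(d^2\Delta)^{2/5}$ per round. If $V$ is known and $\rho(V)\le T$, then $\pi(\rho(V),V)\le2\rho(V)$, so the choice $R=\rho(V)$ gives $\rho(V)$ under reactive drift too. The term $\pi$ is thus paid only for not knowing $V$.

\medskip
We prepare the proof with some reductions and three lemmas.

\emph{Bounded payoffs.} Let $\delta=T^{-3}$. By Assumption~\ref{as:3}, clipping $Y_t$ at a level $C\log^\theta T$ changes it with probability at most $\delta$ and changes its conditional mean by at most $\delta$. Let $\bar F$ be the clipped mean. With probability $\delta$, replace the clipped value by $\bar F+(F_t(z_t)-\bar F)/\delta$. The result has conditional mean exactly $F_t(z_t)$ and is bounded by some $B\le C\log^\theta T$. Runs with the original and the modified payoffs can be coupled to agree with probability at least $1-2T^{-2}$. So we assume $|Y_t|\le B$, and we take $C_0$ so large that $\Gamma\ge\max\{1,4B,\kappa L\}$.

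\emph{Notation within a phase.} Fix a phase and condition on the history at its start. All sums and counts refer to an arbitrary initial segment of the phase. Put
\[
h_t=\nabla F_t(c_t),\qquad H=\sum_t\norm{h_t}^2,\qquad U=\frac{d^2}{r_0^2}\Big(1+\frac V{r_0}\Big).
\]
Note that $\norm{h_t}\le7\kappa L$, $d/r_0^2\le R'$ and $d/r_0^4\le T$. We apply Lemma~\ref{lem:standard} polynomially many times in $T$, each time with $\delta$ a sufficiently small power of $T$, stopping all martingales at the end of the phase. The \emph{good event}, on which all these applications succeed, has probability at least $1-T^{-2}$. The lemmas below hold on this event, for all initial segments at once, with constants that do not depend on $Q$.

\begin{lemma}\name{Tracker}\label{lem:tracker}
If $A$ is a large enough constant, then $K\lesssim1+V/r_0$ and $H\lesssim R'+U$. \hfill$\Box$
\end{lemma}

\begin{proof}
The conditional mean of $g_t$ is the average of $\nabla F_t$ over the ball of radius $r_0$ around $c_t$ \cite{FKM}, so it is within $Lr_0$ of $h_t$. Also $\norm{g_t}\le dB/r_0$. By Lemma~\ref{lem:standard}, the means $\bar g,\bar h$ of $g_t,h_t$ over any $j$ consecutive tracker rounds satisfy $\norm{\bar g-\bar h}\le\tau(j)$. At a move we therefore have
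\begin{equation}\label{eq:move}
\max\{Lr_0,\norm{\bar g-\bar h}\}\le\tau(j)\le\norm{\bar h}/(A-1).
\end{equation}
In particular, an odd-numbered move has length at most $2\eta\norm{\bar h}\le5\kappa/4$, so the projection is inactive.

Group the moves in pairs. Let $t_1$ be the first round of the phase and $t_{k+1}$ the round after the $k$th pair. Put $a_k=\sqrt{\Phi_{F_{t_k}}(c_{t_k})}$ and $V_k=\sum_{t_k\le t<t_{k+1}}\Delta_t$, and write $F=F_{t_k}$. By \eqref{eq:move}, both moves of the $k$th pair satisfy
\[
\norm{\bar g-\nabla F(c_t)}\le2V_k+\norm{\nabla F(c_t)}/(A-1).
\]
The maps $z\mapsto z\pm\eta\nabla F(z)$ are $\frac98$-Lipschitz. So, before a possible reset, the pair ends within $C(V_k+a_k/A)$ of $\mathcal G(c_{t_k})$. For large $A$, Lemma~\ref{lem:static} gives
\[
a_{k+1}\le\Big(1-\frac1{400\kappa^2}\Big)a_k+CV_k .
\]
Since $a_1\le C$, there is $k_0\le C\log T$ with $\sum_{k\ge k_0}a_k\le r_0+CV$. On the other hand, \eqref{eq:move} gives $r_0\le C(a_k+V_k)$ for every finished pair. Summing over $k\ge k_0$ proves the bound on $K$.

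Now cut the segment into intervals. Start a new one after each move, and whenever the drift accumulated since the start of the current one exceeds $r_0$. There are at most $K+1+V/r_0$ intervals, and $h_t$ varies by at most $r_0$ on each. An interval with $j$ tracker rounds has at most $(j+1)J$ rounds. If $j\le1$, it contributes $\lesssim1$ to $H$. If $j\ge2$, its first $j-1$ records did not cause a move, so $\norm{h_t}\le(A+1)\tau(j-1)+r_0$ throughout. It then contributes $\lesssim d^2/r_0^2+jr_0^2$. Summing gives $H\lesssim U+Tr_0^2=U+R'$.
\end{proof}

\emph{Notation for blocks.} The \emph{span} of a block $b$ consists of all rounds from its first round until the next block of the same test begins. Let $h_b$ be $h_t$ at its first round, and let $v_b$ be the sum of $\Delta_t$ over the span. Call $b$ \emph{irregular} if the tracker moves during its span or if it is the last block begun, and \emph{regular} otherwise. Each test has at most $K+1$ irregular blocks, and $\sum_bv_b\le V$.

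For a block with radius $r$ and direction $u$, put
\[
\phi_t=\frac{F_t(c_t+ru)-F_t(c_t-ru)}{2r},
\]
and let $\phi_b$ be its value in the first round. The function and center of that round are fixed before $u$ and the activation coin are drawn. Write $\phi_b=\ip{h_b}u+\psi_b(u)$, where $\psi_b$ is odd and $Lr$-Lipschitz on the unit ball. The conditional mean of $\epsilon_tY_t$ is $r\phi_t$. Hence a probe equals the mean of $\phi_t$ over its rounds plus a martingale sum $\xi$, whose increments are at most $2B/(\ell r)$. In a regular block $|\phi_t-\phi_b|\le v_b$, so
\begin{equation}\label{eq:probe}
|p-\phi_b-\xi|\le v_b .
\end{equation}
By Lemma~\ref{lem:standard}, on the good event
\begin{equation}\label{eq:small}
|\ip{h_b}u|\le\frac{\Gamma\norm{h_b}}{\sqrt d},\qquad|\psi_b(u)|\le\frac{\Gamma r}{\sqrt d},\qquad|\xi|\le\frac\Gamma{2r\sqrt\ell},
\end{equation}
and the last bound holds for all partial sums of $\xi$.

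\begin{lemma}\name{Threshold Tests}\label{lem:threshold}
For each $r$ we have $N_rd/r_0^2\lesssim R'+U$ and
\[
r^2\,\#\{t:\norm{h_t}\ge17\Gamma r\}\lesssim\frac d{r_0^2}(N_r+K+1)+\frac{d^{3/2}V}{r\,r_0^2}.
\]
If the drift is exogenous or speed-limited, the last term can be replaced by $d^{3/2}V/r^3$. \hfill$\Box$
\end{lemma}

\begin{proof}
Call a regular block \emph{rough} if $v_b>r/\sqrt d$, and \emph{calm} otherwise. Let $D\le V\sqrt d/r$ be the number of rough blocks and $D'$ the number of active rough blocks. Since $\ell_r\ge d/r^4$, we have $|\xi|\le\Gamma r/(2\sqrt d)$.

By \eqref{eq:probe} and \eqref{eq:small}, a calm block with $\norm{h_b}\le2r$ does not fire. A calm block with $\norm{h_b}>2r$ contributes at least $\ell_rr^2$ to $H$. So at most $K+1+D+H/(\ell_rr^2)$ blocks have $\norm{h_b}>2r$. This property is determined before the activation coin is drawn. Lemma~\ref{lem:standard} therefore gives
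\[
N_r\lesssim K+1+D+q_rH/(\ell_rr^2)\le K+1+D+Hr_0^2/d .
\]
The first claim now follows from Lemma~\ref{lem:tracker}.

Let $M$ be the number of blocks with $\norm{h_b}\ge16\Gamma r$. With conditional probability at least $3q_r/16$, such a block is active and has $|\ip{h_b}u|\ge8\Gamma r/\sqrt d$. If it is also calm, it fires. Hence $q_rM\lesssim N_r+K+1+D'$. A round with $\norm{h_t}\ge17\Gamma r$ precedes the first block, or lies in the span of a block that is irregular, rough, or counted by $M$. A span has at most $J\ell_r$ rounds, and $J\ell_rr^2\lesssim q_rd/r_0^2$. Therefore
\[
r^2\,\#\{t:\norm{h_t}\ge17\Gamma r\}\lesssim\frac d{r_0^2}\,(N_r+K+1+D'+q_rD).
\]
In general we use $D'\le D$. Under exogenous drift, the event $v_b>r/\sqrt d$ is determined before the coin is drawn, so $D'\lesssim1+q_rV\sqrt d/r$. Under speed-limited drift, either $D=0$ or $r/\sqrt d<J\ell_rV/T$. In the latter case the left side is at most $r^2T\lesssim d^{3/2}V/r^3$.
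\end{proof}

A reactive environment can spend all of its drift inside the active blocks, and this is why the two bounds differ. The product tests limit the damage. They add up weak evidence from many short blocks, and the environment has to pay in each block to cancel it.

\begin{lemma}\name{Product Tests}\label{lem:product}
For each $\ell$, put
\[
H_\ell=\sum_t\min\{\norm{h_t}^2,ds_\ell^2\},\qquad
E_\ell=R'+\sigma_\ell+\frac{d\sqrt\ell\,V}{r_0}+\frac{d(K+1)}{r_0^2}.
\]
Then $S_\ell\lesssim H_\ell+E_\ell$ and $H_\ell\lesssim\max\{S_\ell,0\}+E_\ell$. \hfill$\Box$
\end{lemma}

\begin{proof}
Write $s=s_\ell$. Let $\xi,\xi'$ be the noise sums of the two probes of block $b$, each stopped as soon as it exceeds $s/2$ in absolute value. They are bounded by $s$, and on the good event they are never stopped. Put
\[
X_b=\min\{\phi_b^2,s^2\},\qquad \zeta_b=\mathbf 1\{|\phi_b|\le2s\}\big(\phi_b(\xi+\xi')+\xi\xi'\big).
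\]
The second probe follows the first, so the $\zeta_b$ are martingale differences, and $|\zeta_b|\le5s^2$.

Consider $W_b=\chi(\phi_b+\xi)\chi(\phi_b+\xi')$. If $|\phi_b|\le2s$, nothing is clipped and $W_b=\phi_b^2+\zeta_b$. Otherwise both factors have the sign of $\phi_b$, and $s^2\le W_b\le9s^2$. In both cases $X_b\le W_b-\zeta_b\le9X_b$. By \eqref{eq:probe}, $|\chi(p)\chi(p')-W_b|\le6sv_b$ in a regular block. In an irregular block all these terms are $O(s^2)$.

Let $x_b$ be the mean of $X_b$ over the direction $u$. By Lemma~\ref{lem:standard}, $|\sum\zeta_b|+|\sum(X_b-x_b)|\lesssim s^2\sqrt{T/\ell}$. Since $d\ell s^2=\Gamma^2d/r_0^2$ and $d\ell s=\Gamma d\sqrt\ell/r_0$, we obtain
\begin{equation}\label{eq:S}
S_\ell\lesssim\ell\sum_bdx_b+E_\ell,\qquad \ell\sum_bdx_b\lesssim\max\{S_\ell,0\}+E_\ell .
\end{equation}

Put $y_b=\min\{\norm{h_b}^2,ds^2\}$. Part 3 of Lemma~\ref{lem:standard} gives $\EX_u\phi_b^2\le C(\norm{h_b}^2+r_0^2)/d$, so $dx_b\le C(y_b+r_0^2)$. It also shows that if $\norm{h_b}\ge4\Gamma r_0$, then $|\phi_b|\ge\norm{h_b}/(4\sqrt d)$ with probability at least $1/6$. Hence $y_b\lesssim dx_b+r_0^2$. As $\ell\sum_br_0^2\le2R'$, we may replace $dx_b$ by $y_b$ in \eqref{eq:S}.

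Finally, $h\mapsto\min\{\norm h^2,ds^2\}$ is $2\sqrt d\,s$-Lipschitz, and a regular span has $2\ell J$ rounds. Thus
\[
\Big|H_\ell-2\ell J\sum_by_b\Big|\lesssim\ell\sqrt d\,sV+(K+1)\ell ds^2\lesssim E_\ell ,
\]
and both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
There are $O(\log T)$ phases, so the complements of their good events contribute $O(1)$ to $\Err$. We work on the good events.

\emph{Step 1: the budget does not overshoot.} Since $\ell\le d/r_0^4$, we have $d\sqrt\ell\,V/r_0\le U$. The three lemmas therefore give a number $Q\lesssim1$ such that at all times
\[
Kd/r_0^2\le Q(R'+U),\qquad N_rd/r_0^2\le Q(R'+U),\qquad S_\ell\le Q(R'+\sigma_\ell+U).
\]
We use this $Q$ in \eqref{eq:stop}. A phase can then be stopped only if
\[
R'<U=d^2T/R'+d^2V(T/R')^{3/2},
\]
which implies $R'\le2\rho(V)$. So every budget is at most $\max\{R,4\rho(V)\}$. If a budget exceeds $T$, the remaining rounds cost at most $T\le4\rho(V)$.

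\emph{Step 2: the cost of a phase.} We have $\norm{z_t-z_t^*}^2\le2\norm{z_t-c_t}^2+2\norm{h_t}^2/\mu^2$. Since $q_rr^2=r_0^2$, each routine contributes at most $R'$ to $\EX\sum\norm{z_t-c_t}^2$. It remains to bound $H$. We may omit the last round of the phase, which costs $O(1)$, and so assume \eqref{eq:stop}.

Rounds with $\norm{h_t}<17\Gamma r_0$ contribute $\lesssim R'$ to $H$. Every other round has $17\Gamma r\le\norm{h_t}<34\Gamma r$ for one of the tested radii $r$. Summing Lemma~\ref{lem:threshold} over $r$ gives, for every $\beta>0$,
\begin{equation}\label{eq:tail}
\sum_{t:\,\norm{h_t}\ge\beta}\norm{h_t}^2\lesssim R'+
\begin{cases}d^{3/2}V/\beta^3&\text{for exogenous or speed-limited drift,}\\ d^{3/2}V/(\beta r_0^2)&\text{in general.}\end{cases}
\end{equation}
In the first case, take $\beta=r_0+(d^{3/2}V/T)^{1/5}$. The other rounds contribute at most $T\beta^2$, so $H\lesssim R'+\rho(V)$.

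In the general case, take $\beta=\sqrt d\,s_\ell$ and bound the other rounds by $H_\ell$. Lemma~\ref{lem:product} and \eqref{eq:stop} give
\[
H\lesssim R'+\frac d{r_0^2}\sqrt{\frac T\ell}+\frac{d\sqrt\ell\,V}{r_0}\qquad\text{for every tested }\ell .
\]
The last two terms are equal at $\ell^*=\sqrt T/(r_0V)$, where each is $dTV^{1/2}(R')^{-3/4}$. If $\ell^*$ lies within the range of tested lengths, we use the nearest one. If $\ell^*<1$, then $\ell=1$ makes both terms at most $dV/r_0=dV\sqrt{T/R'}$. If $\ell^*$ exceeds the largest tested length, that length makes both at most $\sqrt{2dT}\le R'$. In all cases $H\lesssim R'+\pi(R',V)$.

Since $\pi(R',V)\le\pi(R,V)$, summing over the phases and using Step 1 proves both parts.
\end{proof}

\section{Lower Bounds in a Competitive Market}
We now show that neither part of Theorem~\ref{thm:upper} can be improved by more than logarithmic factors. Take the market \eqref{eq:market}, with $\mathcal X$ and $\mathcal Y$ balls of radius $24$. Let $e_1$ be the first coordinate vector, $z^\circ=e_1/2$ and $v_t=z_t-z^\circ$, so that $\norm{v_t}\le35$. All demands are zero except the first coordinate of $a$, which equals $\frac12+O_t$, where
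\begin{equation}\label{eq:obs}
O_t=\ip{\lambda_t}{v_t}+\text{centered Gaussian noise of variance at most }1,\qquad\norm{\lambda_t}\le\tfrac18 .
\end{equation}
The vector $\lambda_t\in\real^d$ contains the elasticities of this demand. The \emph{static market} has $\lambda_t\equiv0$ and unit variance, and $\PR_0$ denotes the law of a run in it. In this section the algorithm may be randomized, may know $f$ and $V$, and may observe the demand. All constants are absolute.

\begin{theorem}\name{Lower Bounds}\label{thm:lower}
Let $T\ge d^2$ and $V\ge0$. For every algorithm, each statement below holds for some market of the form \eqref{eq:obs} with drift budget $V$.
\begin{enumerate}
\item \textbf{Known drift.} The drift is exogenous and speed-limited, the noise is standard, and $\Err\ge c\min\{T,\rho(V)\}$.
\end{enumerate}
Suppose in addition that the algorithm has error at most $R$ in the static market, where $R\ge d\sqrt T$.
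\begin{enumerate}
\setcounter{enumi}{1}
\item \textbf{Drift that reacts to prices.} If $V\le\sqrt R$, then $\Err\ge c\,TV^{1/2}R^{-3/4}$. Here the noise is standard, and $\lambda_t$ depends only on past prices and private coins.
\item \textbf{Drift that reacts to prices and demand.} $\Err\ge c\min\{T/\log T,\ \pi(R,V)\}$. Here the noise variance depends on the price and the history. \hfill$\Box$
\end{enumerate}
\end{theorem}

We first record the geometry of these markets.

\begin{lemma}\name{Market Properties}\label{lem:market}
The markets \eqref{eq:obs} are strongly-convex-strongly-concave and satisfy Assumptions~\ref{as:1}--\ref{as:3} with $\mu=\frac12$, $L=\frac32$, $\theta=\frac12$ and an absolute $\nu$. Moreover $\Delta_t\le70\norm{\lambda_{t+1}-\lambda_t}$ and $\norm{z_t^*-z^\circ}\le\norm{\lambda_t}$. There is a map $\hat\lambda$ such that $\norm{z-z_t^*}\ge\norm{\hat\lambda(z)-\lambda_t}/12$ for all $z$. \hfill$\Box$
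\end{lemma}

\begin{proof}
The expected payoff is $F_\lambda(z)=\frac12\norm x^2-\frac12\norm y^2-x_1(\frac12+\ip\lambda{z-z^\circ})$. Its Hessian is within $\frac14$ of $\mathrm{diag}(I,-I)$, and $\nabla F_\lambda(z^\circ)=-\lambda/2$. Also
\[
\nabla F_{\lambda'}(z)-\nabla F_\lambda(z)=\ip{\lambda-\lambda'}{z-z^\circ}e_1+x_1(\lambda-\lambda').
\]
These facts and the Gaussian tails give all claims but the last. Let $z^*(\lambda)$ be the saddle point of $F_\lambda$. At $z=z^*(\lambda')$ we have $x_1\ge\frac38$ and $\norm{z-z^\circ}\le\frac18$, so the displayed vector has norm at least $\norm{\lambda-\lambda'}/4$. Hence $\norm{z^*(\lambda)-z^*(\lambda')}\ge\norm{\lambda-\lambda'}/6$. Let $\hat\lambda(z)$ minimize $\norm{z-z^*(\lambda)}$ over $\norm\lambda\le\frac18$, and apply the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
Take $\beta\le\frac18$ and an integer $1\le N\le\min\{T,d^2/(16\beta^4)\}$. Form $k=\lfloor T/N\rfloor$ blocks of $N$ rounds. In block $j$ let $\lambda_t=\gamma_t\beta\omega_j/\sqrt d$, where the $\omega_j\in\{\pm1\}^d$ are independent and uniform. The profile $\gamma_t\in[0,1]$ is the same in each block and has $\sum\gamma_t^2\ge cN$ there. Leftover rounds have $\lambda_t=0$.

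We claim that the error $\Err$, averaged over $\omega$, is at least $cT\beta^2$. We may assume $\Err\le T\beta^2$, and then $\EX\sum\norm{v_t}^2\le4T\beta^2$. Flipping the sign $\omega_{j,i}$ changes the law of the run by a Kullback--Leibler divergence of at most $(2\beta^2/d)\EX_\omega\sum_{t\in\text{block }j}v_{t,i}^2$. The average of this bound over $\omega,j,i$ is at most $8T\beta^4/(kd^2)\le1$. By Pinsker's inequality the average total variation distance is at most $1/\sqrt2$. A wrong sign in a coordinate of $\hat\lambda(z_t)$ adds at least $\gamma_t^2\beta^2/d$ to $\norm{\hat\lambda(z_t)-\lambda_t}^2$. Testing each sign against its flip, as in Assouad's lemma, gives $\EX\sum_t\norm{\hat\lambda(z_t)-\lambda_t}^2\ge ckN\beta^2$. The claim follows from Lemma~\ref{lem:market}.

First take $N=T$, $\gamma_t\equiv1$ and $\beta^2=d/(64\sqrt T)$. There is no drift, and $\Err\ge cd\sqrt T$. Next, for $V>0$, take $\beta=\min\{\frac18,c_0(d^2V/T)^{1/5}\}$ and $N=\lfloor d^2/(16\beta^4)\rfloor\ge1024$. If $N>T$, then $T\beta^2\le d\sqrt T$ and the first choice suffices. Otherwise let $\gamma_t=\min\{i-1,N-i\}/N$ in the $i$th round of each block. Then $\Delta_t\le70\beta/N\le V/T$ for small $c_0$, and $\Err\ge c\min\{T,d^{4/5}V^{2/5}T^{3/5}\}$. In both cases some fixed $\omega$ attains the average.
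\end{proof}

In the next construction the market measures time by how much the algorithm has experimented. A burst of experiments then reveals no more than the same experiments spread out.

\begin{proof}[Proof of part 2]
Put $\beta^2=10^{-4}V/\sqrt R\le10^{-4}$. If $R\beta^2<1$, then $TV^{1/2}R^{-3/4}\le100T/R\le100\sqrt T$, and part 1 applies. So assume $R\beta^2\ge1$, and put $M=\lceil10R\beta^2\rceil+1\le12R\beta^2$ and $p=1/(100\sqrt M)$.

Divide time into \emph{slots}. A slot ends after the first round in which its sum of $\norm{v_t}^2$ reaches $\beta^{-2}$. In the \emph{ideal market}, with law $\PR$, the vector $\lambda_t$ is constant on each slot. Independently for each slot, it equals $0$ with probability $1-p$, and $\pm\beta e_1$ with probability $p/2$ each. The actual market does the same, but uses $0$ forever after $k_0=\lfloor V/(140\beta)\rfloor$ nonzero slots. It respects the budget $V$. Also $k_0\ge\sqrt M$, because $V/\beta=10^4\beta\sqrt R$.

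Within a slot, the running likelihood ratio of ``nonzero'' to ``zero'' is
\[
\Lambda=\cosh\Big(\beta\sum v_{t,1}O_t\Big)\exp\Big(-\frac{\beta^2}2\sum v_{t,1}^2\Big).
\]
Since $\beta^2\sum v_{t,1}^2\le2$, we always have $\Lambda\ge1/e$. Under $\PR_0$, conditionally on the past at the start of the slot, $\Lambda$ is a martingale with mean $1$ and second moment at most $e^2<8$. The likelihood ratio of $\PR$ to $\PR_0$ over the first $M$ slots is $\prod_j(1-p+p\Lambda_j)$. Its second moment is at most $(1+7p^2)^M$, so the two laws of these slots are within $0.02$ in total variation.

Under $\PR_0$, Markov's inequality gives $\sum\norm{v_t}^2\le10R$ with probability at least $0.9$, and then at most $M$ slots are begun. By Doob's inequality, $\Lambda$ exceeds $1/p$ in one of the first $M$ slots with probability at most $8p^2M<0.001$. Under $\PR$, at least $k_0$ of these slots are nonzero with probability at most $pM/k_0\le0.01$. Hence for each $t$, with $\PR$-probability at least $0.8$, the current slot has $\Lambda\le1/p$ just before round $t$, and fewer than $k_0$ earlier slots were nonzero.

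Condition on the information of the algorithm and on the values of the earlier slots. These determine the event just described, and on it the two markets agree through round $t$. The conditional probability of $\lambda_t=0$ is $(1-p)/(1-p+p\Lambda)\ge1/3$, and that of $\lambda_t\ne0$ is at least $p/6$. The vector $\hat\lambda(z_t)$ is at distance at least $\beta/2$ from $0$ or from both of $\pm\beta e_1$. By Lemma~\ref{lem:market},
\[
\Err\ge cTp\beta^2\ge c'T\beta/\sqrt R=c''TV^{1/2}R^{-3/4}.\qedhere
\]
\end{proof}

A market that also sees the demand can compute what the algorithm has learned about $\lambda_t$. It can then erase exactly that, which costs much less drift than drawing $\lambda_t$ afresh.

\begin{proof}[Proof of part 3]
For a small constant $c_1$, put
\[
s^2=c_1\min\Big\{\frac1{d\log T},\ \max\Big\{\frac{V^{1/2}}{R^{3/4}},\frac V{\sqrt{RT}}\Big\}\Big\},\qquad\delta^2=\frac1{1000R}.
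\]
It suffices to prove $\Err\ge cTds^2$. If $s^2<2\delta^2$, then $Tds^2\le\sqrt T$ and part 1 applies. So assume $s^2\ge2\delta^2$.

\emph{The ideal market.} It keeps a state $(\lambda,\bar\lambda,\Sigma)$, starting from $\lambda\sim\mathcal N(0,s^2I)$, $\bar\lambda=0$ and $\Sigma=s^2I$. In round $t$ the noise in \eqref{eq:obs} has variance $1-v_t^\top\Sigma v_t\ge\frac12$. The market then updates
\[
\bar\lambda\leftarrow\bar\lambda+\Sigma v_t\big(O_t-\ip{\bar\lambda}{v_t}\big),\qquad\Sigma\leftarrow\Sigma-\Sigma v_tv_t^\top\Sigma .
\]
Let $I^*=\norm{\bar\lambda}^2+\tr(s^2I-\Sigma)$. If now $I^*>\delta^2$, the market \emph{refreshes}. It draws an independent $\zeta\sim\mathcal N(0,s^2I-\Sigma)$ and sets
\[
\lambda\leftarrow\lambda-\bar\lambda+\zeta,\qquad\bar\lambda\leftarrow0,\qquad\Sigma\leftarrow s^2I .
\]
The pair $(\bar\lambda,\Sigma)$ and the refresh times are functions of the observed history. By induction and Gaussian conditioning, given the information of the algorithm, $\lambda_t$ has law $\mathcal N(\bar\lambda_t,\Sigma_t)$ and $O_t$ has law $\mathcal N(\ip{\bar\lambda_t}{v_t},1)$. At the start of every round $I^*\le\delta^2$, so $\norm{\bar\lambda_t}\le\delta$ and $\frac12s^2I\preceq\Sigma_t\preceq s^2I$.

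\emph{It resembles the static market.} Let $t^*$ be the first round with $\sum_{t\le t^*}\norm{v_t}^2>10R$, or $T+1$ if there is none. The event $t<t^*$ is determined before $O_t$ is drawn. Stop the run just before $O_{t^*}$. The divergence of its law $\PR$ from $\PR_0$ is
\[
\frac12\EX\sum_{t<t^*}\ip{\bar\lambda_t}{v_t}^2\le5\delta^2R=\frac1{200}.
\]
Since $\PR_0(t^*>T)\ge0.9$, Pinsker's inequality gives $\PR(t^*>T)\ge0.85$.

\emph{It drifts little.} The update in round $t$ increases $I^*$ in conditional mean by $2\norm{\Sigma_tv_t}^2\le2s^4\norm{v_t}^2$. A refresh resets $I^*$ to zero and moves $\lambda$ by a vector of conditional mean square $I^*$. Summing over the refreshes before $t^*$ gives
\[
\EX\sum\norm{\lambda_{t+1}-\lambda_t}^2=\EX\sum I^*\le20s^4R .
\]
Each refresh has $I^*>\delta^2$, so their expected number is at most $\min\{T,20s^4R/\delta^2\}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:market},
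\[
70\,\EX\sum_{t<t^*}\norm{\lambda_{t+1}-\lambda_t}\le C\min\{s^2\sqrt{RT},\ s^4R^{3/2}\}\le V/10
\]
if $c_1$ is small. Gaussian concentration and $s^2\le c_1/(d\log T)$ also give $\max_t\norm{\lambda_t}\le\frac18$ with probability at least $0.9$.

The actual market follows the ideal one until it would violate $\norm{\lambda_t}\le\frac18$ or $70\sum\norm{\lambda_{t+1}-\lambda_t}\le V$. It then keeps its last admissible $\lambda$, or $0$ if there is none, and uses unit variance. It has budget $V$, and the two markets agree throughout with probability at least $0.85-0.1-0.1=0.65$.

\emph{The error is large.} Since $\Sigma_t\succeq\frac12s^2I$, Anderson's inequality gives
\[
\PR\big(\norm{\hat\lambda(z_t)-\lambda_t}^2\le ds^2/200\big)\le\PR(\chi_d^2\le d/100)\le0.03 .
\]
So in each round, with probability at least $0.6$, the two markets agree and $\norm{z_t-z_t^*}^2\ge cds^2$. Summing over $t$ completes the proof.
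\end{proof}

Together, the two theorems describe every achievable guarantee.

\begin{corollary}\name{Optimal Trade-Off}\label{cor:frontier}
Let $T\ge d^2$, and fix $\Z$ and the constants as in Lemma~\ref{lem:market}. For an algorithm, let $\Err(V)$ be its worst-case error over all environments that satisfy Assumptions~\ref{as:1}--\ref{as:4} with budget $V$. For every algorithm there is $R\in[d\sqrt T,T]$ such that
\[
\Err(V)\ge\frac c{\log T}\,\min\{T,\ R+\rho(V)+\pi(R,V)\}\qquad\text{for all }V\ge0 .
\]
Conversely, for every such $R$, the algorithm of Section~3.2 has $\Err(V)\lesssim\min\{T,\ R+\rho(V)+\pi(R,V)\}$ for all $V\ge0$. \hfill$\Box$
\end{corollary}

\begin{proof}
The function $\Err(\cdot)$ is nondecreasing. If $\Err(0)\ge T$, take $R=T$. Otherwise take $R=\max\{\Err(0),d\sqrt T\}$, and combine $\Err(V)\ge\Err(0)$ with parts 1 and 3 of Theorem~\ref{thm:lower}. The converse is Theorem~\ref{thm:upper} together with $\Err\le CT$.
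\end{proof}

\end{document}
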